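# On Bayesian Asymptotics in Stochastic Differential Equations with Normal Mixture Random Effects having Prescribed Weights

Claude

*Autonomous unpublished manuscript*

**Abstract.** Maitra and Bhattacharya (2016) studied stochastic differential equations (SDEs) whose random effects follow a normal mixture with an unknown number $M$ of components. Their priors keep the mixing weights away from zero or close to one another. We ask what is lost if the weights are not learned at all, for instance if each equals $1/M$.

In this article we show that almost nothing is lost when the component variances are unknown. Whatever the true weights, $M$ equally weighted normals can match $cM$ moments of the true mixture and approximate it within $e^{-cM}$. The number of matched moments is optimal up to a constant, and the posterior contracts at the rate $\log n/\sqrt n$.

If the true variance is supplied to the model, the error is instead governed by Diophantine approximation of the true weights. With $K$ true components and almost any weights, the posterior distance is then $n^{-K/(3K-1)+o(1)}$. Correct knowledge of the variance thus makes inference polynomially slower.

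***Keywords:*** *Chebyshev-type quadrature; Diophantine approximation; Finite mixture of normals; Heat equation; Posterior contraction; Random effects.*

## 1 Introduction

Delattre et al. (2013, 2016) and Maitra and Bhattacharya (2016) consider independent paths

$$dX_i(t)=\phi_i\,b(X_i(t))\,dt+\sigma(X_i(t))\,dW_i(t),\qquad X_i(0)=x_0,\quad i=1,\dots,n,$$

observed on a fixed interval $[0,T]$. The unobserved effects $\phi_i$ are iid and independent of the Brownian motions. In the last two works their density is modelled as

$$g=\sum_{k=1}^M w_k\,N(\mu_k,v_k),\qquad \beta_k=(\mu_k,v_k)\in\Omega, \tag{1.1}$$

where $v_k$ is a variance and the positive weights $w_k$ sum to one. We work under the following conditions.

- **(H1)** $b$ and $\sigma$ are $C^1$ with at most linear growth, $\sigma>0$, and $b(x_0)\neq0$.
- **(H2)** $\Omega=I\times[\underline v,\overline v]$, where $I$ is a compact interval and $\underline v>0$.
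- **(H3)** The true density is $g_0=\sum_{j=1}^K a_jN(\mu_{0j},v_{0j})$, with $K\ge2$, all $a_j>0$, and distinct points $(\mu_{0j},v_{0j})$ interior to $\Omega$. The labels are chosen so that $v_{01}$ is smallest.

### 1.1 Need for a theory with prescribed weights

When $M$ is unknown, Maitra and Bhattacharya (2016, Section 7) require the weights to be bounded away from zero. In their computations they tune the prior to make the weights nearly equal. Their argument against $M>K$ invokes a positive Kullback–Leibler gap between the model and $g_0$.

There is no such gap if admissible weights can be grouped to sum to $a_1,\dots,a_K$, because a component may be repeated. For prescribed weights that cannot be so grouped, the gap is real. How large is it, and what does it do to the posterior?

For equal weights, the obvious construction repeats the $j$-th true component $m_j$ times. Its best error is of order

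$$\delta_M=\min\Big\{\max_j|m_j/M-a_j|:\ m_j\in\{0,1,\dots\},\ \textstyle\sum_j m_j=M\Big\}\le \frac1M .$$

We prove that this is optimal when the variance is known, and exponentially far from optimal when the variances are free. The table compares the two setups for the same truth, with a common true variance, almost any $a$, equal fitted weights, and a geometric prior on $M$.

| | Variances unknown | Variance known |
|---|---|---|
| Best error with $M$ components | $\exp(-M^{1+o(1)})$ | order $\delta_M$ |
| Posterior distance | $O(\log n/\sqrt n)$ | $n^{-K/(3K-1)+o(1)}$ |
| Posterior size of $M$ | between orders $\log n/\log\log n$ and $\log^2n$ | $n^{(K-1)/(3K-1)+o(1)}$ |

The main result, Theorem 4, allows arbitrary prescribed weights and also covers certain infinite mixtures.

Nearly parametric posterior rates for normal mixtures go back to Ghosal and van der Vaart (2001), whose use of moment matching we borrow. Guha et al. (2021) and Ohn and Lin (2023) treat priors on $M$. These works let the weights adapt to the truth. Zhang and Zhang (2026) determine how many moments an overfitted mixture can match, again with free weights. For equal weights, the approximation bounds we know of are polynomial in $M$; see Huix et al. (2024) for a fixed variance.

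Moment matching with equal weights is Chebyshev-type quadrature. For Lebesgue measure on an interval, degree $J$ requires order $J^2$ nodes (Bernstein, 1937). Optimal orders are known for spheres (Bondarenko et al., 2013) and for doubling weights (Gilboa and Peled, 2017). Ehler et al. (2021) allow prescribed unequal weights on manifolds.

Those theorems concern diffuse measures, whereas our mixing measure has finitely many atoms. We use the heat equation to spread the atoms along a connected path, on which a criterion of Kane (2015) holds with a constant linear in $J$. The construction of this path is the main new step.

Section 2 sets up the likelihood. Sections 3 and 4 treat approximation with unknown and known variances. Section 5 derives the posterior asymptotics, and Section 6 discusses what remains open. Two analytic lemmas are proved in the supplement, whose sections carry the prefix "S-".

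Throughout, $c$ and $C$ are positive constants, independent of $n$, $M$ and $J$, that may change from line to line. We write $\bar w=\max_kw_k$, and $\|y\|$ for the distance from a real number $y$ to the integers.

## 2 Likelihood and distances between path laws

Let $P_\varphi$ be the law of one path given $\phi=\varphi$. Under (H1), its density with respect to $P_0$ up to time $t$ is $\exp(\varphi U_t-\varphi^2V_t/2)$, where

$$U_t=\int_0^t\frac{b}{\sigma^2}(X_s)\,dX_s,\qquad V_t=\int_0^t\frac{b^2}{\sigma^2}(X_s)\,ds .$$

The marginal law $Q_g$ therefore has density $\lambda(X,g)=\int e^{\varphi U_T-\varphi^2V_T/2}g(\varphi)\,d\varphi$. For a single normal component,

$$\int e^{\varphi u-\varphi^2s/2}N(\mu,v)(d\varphi)=(1+vs)^{-1/2}\exp\left\{\frac{vu^2+2\mu u-\mu^2s}{2(1+vs)}\right\}. \tag{2.1}$$

We measure error by the Hellinger distance $d$ between path laws, so that $d^2(g,g')=\int(\lambda(\cdot,g)^{1/2}-\lambda(\cdot,g')^{1/2})^2dP_0$. It satisfies

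$$d^2(g,g')\le\|Q_g-Q_{g'}\|_1\le\min\{2d(g,g'),\ \|g-g'\|_1\}. \tag{2.2}$$

For a probability measure $\rho$ on $\Omega$, put $g_\rho=\int N(\mu,v)\,\rho(d\mu,dv)$. The following two lemmas bound distances from above and from below.

**Lemma 1.** *If $g_\rho$ and $g_{\rho'}$ have the same first $J$ moments, then $\|g_\rho-g_{\rho'}\|_1\le Ce^{-cJ}$, with constants depending only on $\Omega$.*

**Proof.** The difference $F$ of the characteristic functions is entire, vanishes to order $J+1$ at zero, and satisfies $|F(\zeta)|\le e^{C(1+|\zeta|^2)}$. The Schwarz lemma on $|\zeta|\le\sqrt J$ gives $|F(\xi)|\le e^{-J}$ for $|\xi|\le c\sqrt J$. For every real $\xi$ we also have $|F(\xi)|\le2e^{-\underline v\xi^2/2}$.

Fourier inversion now bounds the difference of the densities uniformly by $Ce^{-cJ}$. Both densities have mass at most $Ce^{-cJ}$ outside $[-\sqrt J,\sqrt J]$. ∎

Let $I_1$ denote $I$ enlarged by one unit at each end.

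**Lemma 2.** *For every $v\in(0,\overline v]$ and integer $L\ge0$, there are $h\in[c/(L+1),C]$ and a smooth function $\chi>0$ on $\mathbb R$, with $\chi\ge c/(L+1)$ on $I_1$, having the following property. If $g-g'=\Delta*N(0,v)$ for a finite signed measure $\Delta$, and $P(y)=\sum_{l=0}^Lc_ly^l$, then*

$$\left|\int P(e^{h\mu})\,\chi(\mu)\,\Delta(d\mu)\right|\le C\max_l|c_l|\;d(g,g').$$

*The constants do not depend on $v$ or $L$.*

**Proof.** Choose $x_-<x_0<x_+$ with $b\ne0$ on $[x_-,x_+]$, and put $B(y)=\int_{x_0}^yb/\sigma^2$. Until the path leaves this interval, we have $V_t\ge c_0t$ and, by Itô's formula, $|B(X_t)-U_t|\le C_0V_t$.

Fix $\eta,s>0$ with $s<c_0T$ and $2\eta+C_0s<\min|B(x_\pm)|$. Let $\tau$ be the first time that $V_t=s$ or $|U_t|=2\eta$. The path cannot leave the interval before $\tau$, and hence $\tau<T$.

Under $P_0$, the process $U$ is a Brownian motion run on the clock $V$. Thus, on $\{V_\tau=s\}$, the variable $U_\tau$ has the density of Brownian motion at time $s$ killed at $\pm2\eta$. This density is bounded below on $[0,\eta]$. Restricting the path laws to time $\tau$ and using (2.2), we get

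$$\int_0^\eta\left|\int e^{\varphi u-\varphi^2s/2}(g-g')(\varphi)\,d\varphi\right|du\le C\,d(g,g').$$

With $\kappa=(1+vs)^{-1}$, formula (2.1) turns this into

$$\int_0^\eta\left|\int e^{\kappa\mu u-\kappa s\mu^2/2}\Delta(d\mu)\right|du\le C\,d(g,g').$$

Integrate the inner integral against the step function taking the values $c_0,\dots,c_L$ on $L+1$ equal subintervals of $[0,\eta]$. This gives the claim with

$$h=\frac{\kappa\eta}{L+1},\qquad \chi(\mu)=e^{-\kappa s\mu^2/2}\int_0^{\eta/(L+1)}e^{\kappa\mu u}du. \qquad ∎$$

## 3 Approximation with prescribed weights in the unknown-variance setup

### 3.1 Matching of moments

Let $\mathcal H_J$ be the span of the functions $(\mu,v)\mapsto\int y^lN(\mu,v)(dy)$, for $0\le l\le J$. Its elements are polynomials of degree at most $J$ satisfying $f_v=\frac12f_{\mu\mu}$. Write $\mathrm{TV}_\gamma(f)$ for the total variation of $f$ along a path $\gamma$.

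We use the following version of the criterion of Kane (2015). Since we need unequal weights, we include a proof. It uses Brouwer's theorem in the manner of Bondarenko et al. (2013).

**Theorem 3.** *Let $\gamma:[0,1]\to\Omega$ be Lipschitz and let $\rho$ be a probability measure on $\Omega$. Suppose that, for some $A>0$,*

$$\mathrm{TV}_\gamma(f)\le A\int f\,d\rho\quad\text{for all } f\in\mathcal H_J\text{ with } f\ge0\text{ on }\gamma. \tag{3.1}$$

*Then, for any weights with $\bar w\le1/(2A)$, there are points $\beta_k$ on $\gamma$ such that $\sum_kw_kf(\beta_k)=\int f\,d\rho$ for all $f\in\mathcal H_J$.*

**Proof.** Let $\mathcal V=\{f\circ\gamma:f\in\mathcal H_J,\ \int f\,d\rho=0\}$. For $F=f\circ\gamma\in\mathcal V$, applying (3.1) to $\max F-f$ gives $\mathrm{TV}(F)\le A\max F$. The same holds for $-F$, so $\min F\le0\le\max F$. Consequently $\|F\|_\infty\le A\max F$.

Since $\mathcal V$ is finite-dimensional, the Lipschitz constant of $F$ is at most a fixed multiple of $\max F$. Hence $F\ge\frac34\max F$ on an interval whose length $\ell_0>0$ does not depend on $F$.

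Let $\nu_F$ be the probability measure on $[0,1]$ with density proportional to $e^F$. Let $s_k(F)$ be its $(w_1+\dots+w_k)$-quantile, which is continuous in $F$. Non-negativity of relative entropy gives

$$\int F\,d\nu_F\ge\log\int_0^1e^F\ge\tfrac34\max F+\log\ell_0 .$$

Comparing $F$ with $F(s_k)$ between consecutive quantiles, we obtain

$$\sum_kw_kF(s_k(F))\ge\int F\,d\nu_F-\bar w\,\mathrm{TV}(F)\ge\tfrac14\max F+\log\ell_0 .$$

Give $\mathcal V$ an inner product, and define a continuous map $\Phi:\mathcal V\to\mathcal V$ by $\langle\Phi(F),F'\rangle=\sum_kw_kF'(s_k(F))$ for all $F'\in\mathcal V$. Then $\langle\Phi(F),F\rangle>0$ on a large sphere, so $\Phi$ has a zero $F$ by Brouwer's theorem. The points $\beta_k=\gamma(s_k(F))$ have the required property. ∎

#### 3.1.1 Construction of the path

Let $Z$ be a finite non-empty subset of the interior of $\Omega$, and let $z^+\in Z$ have the largest variance. Let $S$ be a compact, possibly empty, subset of the interior, all of whose points have smaller variance than $z^+$. Fix also an interior point $z_*$ with smaller variance than every point of $Z$.

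For each $z=(\mu_z,v_z)\in Z$ we use the coordinates $x=\mu-\mu_z$ and $t=v_z-v$. In these coordinates the elements of $\mathcal H_J$ solve

$$f_t+\tfrac12f_{xx}=0. \tag{3.2}$$

**Heat balls.** Attach to $z$ the set

$$D=\{(x,t):0<t\le r,\ x^2\le t\log(r/t)\}\cup\{(0,0)\}.$$

Take $r$ so small that each such set is interior to $\Omega$ and $z_*$ always has $t>r$. We also require $t>r$ on $S$ in the coordinates of $z^+$.

Apart from the origin, $\partial D$ is parametrized by

$$p_r(s)=\big(\sqrt r\,s\,e^{-s^2/2},\ re^{-s^2}\big),\qquad s\in\mathbb R.$$

This curve is regular, and $d^2t/dx^2=2(s^4+1)/(s^2-1)^3$ for $s\neq\pm1$. Both $dt/dx$ and $d^2t/dx^2$ tend to zero at the origin. Hence $D$ is convex with $C^2$ boundary.

**Ovals.** Let $(x_2,t_2)$ be an interior point of $\Omega$ with $t_2>r$, and put $\alpha=x_2/(t_2-r)$. The tangent to $D$ at $(0,r)$ is horizontal, so we can choose $t_1\in(r/2,r)$ with $(\alpha(t_1-r),t_1)$ interior to $D$. The *oval ending at* $(x_2,t_2)$ is the closed region $O$ bounded by

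$$t=t_2-(t_2-t_1)\sin^4(\theta/2),\qquad x=\alpha(t-r)+\ell\sin\theta,\qquad|\theta|\le\pi. \tag{3.3}$$

Here $\ell>0$ is small enough that $O$ is interior to $\Omega$. The oval contains $(0,r)$ in its interior, and its boundary meets $\partial D$.

Attach to every $z\in Z$ an oval ending at $z_*$. Attach to $z^+$ finitely many further ovals whose interiors cover $S$. This is possible by compactness, since each point of $S$ is interior to an oval whose axis runs slightly beyond it.

The boundaries of all these heat balls and ovals have a connected union. Splice them into a Lipschitz path $\gamma$ that traverses each once. The path does not depend on $J$.

#### 3.1.2 Verification of the variation condition

Let $f\in\mathcal H_J$ be non-negative on $\gamma$. By the maximum principle, it is non-negative on every heat ball and oval, and so on $Z\cup S$. Fix $z\in Z$. We show that each curve attached to $z$ contributes at most $CJf(0,0)$ to $\mathrm{TV}_\gamma(f)$.

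**Step 1: pointwise bounds.** The mean value formula of Fulks (1966) reads

$$f(0,0)=\frac1{\sqrt{2\pi}}\int_{\mathbb R}f(p_r(s))\,s^2e^{-s^2/2}\,ds. \tag{3.4}$$

It can be checked directly. Polynomial solutions of (3.2) are spanned by $t^{l/2}\mathrm{He}_l(x/\sqrt t)$, where $\mathrm{He}_l$ is the Hermite polynomial. For such a solution the integral is a multiple of the coefficient of $\xi^l$ in $(l+1+\xi^2)\exp\{-l\xi^2/(2l+2)\}$, which vanishes for $l\ge1$.

We also use the parabolic Harnack inequality (Moser, 1964). For a non-negative solution of (3.2) in an open set, it gives $f(q')\le Cf(q)$ whenever a polygonal line in that set runs from $q$ to $q'$ with $t$ strictly increasing. The constant is locally uniform in $(q,q')$.

Formula (3.4) with $r/2$ in place of $r$ gives a point $p_{r/2}(s)$, with $2\le s\le3$, at which $f\le Cf(0,0)$. This compact arc is interior to $D$ and lies in $t<r/100$. By Harnack's inequality, $f(0,r/10)\le Cf(0,0)$.

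Only non-negativity on $D$ was used here. The bound therefore also applies to $f(ux,u^2t)$ for $0<u\le1$, which gives

$$f(0,t)\le Cf(0,0),\qquad0\le t\le r/10. \tag{3.5}$$

For each oval, choose $t'>t_1$ so that the cap $O\cap\{t\le t'\}$ is interior to $D$. Starting from $(0,r/10)$, Harnack's inequality in the union of the interiors of $D$ and $O$ gives

$$f\le Cf(0,0)\quad\text{on the cap and on a fixed neighbourhood of }(0,r). \tag{3.6}$$

**Step 2: the ovals.** The function

$$\tilde f(y,t)=e^{-\alpha y-\alpha^2t/2}f\big(y+\alpha(t-r),t\big)$$

also solves (3.2), and the exponential factor is bounded above and below on the oval. On the part $t\ge t'$ of (3.3), we have $|d\theta/dt|\le C(t_2-t)^{-3/4}$. Lemma S1, applied to $\tilde f$, and (3.6) therefore give

$$\int_{-\pi}^\pi f(x(\theta),t(\theta))\,d\theta\le Cf(0,0).$$

The integrand is a non-negative trigonometric polynomial of degree at most $2J$. By the $L^1$ Bernstein inequality (Zygmund, 1959, Chapter X), the $L^1$ norm of its derivative is at most $2J$ times its own. Thus $\mathrm{TV}_{\partial O}(f)\le CJf(0,0)$.

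**Step 3: the heat ball.** Let $D_\varepsilon$ be the set of points of $D$ within distance $\varepsilon$ of $\partial D$. By Lemma S2, it suffices to prove

$$\int_{D_\varepsilon}f\le C\varepsilon f(0,0)\quad\text{for all small }\varepsilon. \tag{3.7}$$

The set $D$ is symmetric in $x$ and widest at $t=r/e$. Put $z_c=(0,r/e)$ and

$$\Gamma_u(x,t)=\big(ux,\ r/e+u^2(t-r/e)\big),\qquad0<u\le1 .$$

Contracting $t$ towards $r/e$ maps $D$ into itself, so $\Gamma_uD\subset z_c+u(D-z_c)$. By convexity, this set lies in $D$ at distance at least $c(1-u)$ from $\partial D$.

Every point of $D\setminus\{z_c\}$ equals $\Gamma_uq$ for some $q\in\partial D$ and $u\le1$. For points of $D_\varepsilon$ we must then have $u\ge1-C\varepsilon$. The map $(u,q)\mapsto\Gamma_uq$ is Lipschitz, so the area formula gives

$$\int_{D_\varepsilon}f\le C\int_{1-C\varepsilon}^1\int_{\mathbb R}f(\Gamma_up_r(s))\,|p_r'(s)|\,ds\,du .$$

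Fix a small $s_0>0$. For $u$ near $1$, the part $|s|\le s_0$ of the inner integral is at most $Cf(0,0)$ by (3.6).

For $|s|>s_0$ we have $|p_r'(s)|\le Cs^2e^{-s^2/2}$. Moreover, $f\circ\Gamma_u$ solves (3.2) and is non-negative on $D$. By (3.4) and (3.5), this part is at most

$$Cf\big(0,(1-u^2)r/e\big)\le Cf(0,0).$$

This proves (3.7).

Summing over the curves, we obtain $\mathrm{TV}_\gamma(f)\le CJ\sum_{z\in Z}f(z)$. If $\rho$ is carried by $Z\cup S$ and gives mass at least $p$ to each point of $Z$, then (3.1) holds with $A=CJ/p$. Theorem 3 and Lemma 1 now yield our main result.

**Theorem 4.** *Assume (H2), and let $Z$ and $S$ be as in Section 3.1.1. There are constants $c,C>0$, depending only on $\Omega$, $Z$ and $S$, with the following property.*

*Let $\rho$ be a probability measure on $Z\cup S$ giving mass at least $p>0$ to every point of $Z$. For any $M$ and any weights $w_1,\dots,w_M$, there is a mixture $g$ of the form (1.1) that has the same first $\lfloor cp/\bar w\rfloor$ moments as $g_\rho$ and satisfies*

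$$\|g-g_\rho\|_1\le C\exp(-cp/\bar w).$$

Taking $Z$ to be the set of true components covers every $g_0$ in (H3).

No condition is imposed on the part of $\rho$ in $S$. In particular, a subpopulation of arbitrarily small weight, narrower than the widest component, is reproduced to exponential accuracy by components that each have weight $1/M$.

### 3.2 Sharpness of the approximation

Let $E_M$ be the infimum of $d(g,g_0)$ over mixtures (1.1) with $w_k=1/M$. Our lower bounds rest on the following result.

**Lemma 5** (Kalai et al., 2010). *A non-zero linear combination of $m$ normal densities changes sign at most $2m-2$ times.*

It is enough to know this for distinct variances, since sign changes survive small perturbations.

#### 3.2.1 The number of matched moments

If $\delta_M>0$, linear independence of distinct normal densities shows that no equally weighted $g$ equals $g_0$. If their first $J$ moments agree, then $g-g_0$ is orthogonal to all polynomials of degree at most $J$. It therefore changes sign at least $J+1$ times, and Lemma 5 gives $J\le2(M+K)-3$.

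#### 3.2.2 The error at a fixed true mixture

Let $M$ be large, let $g$ have equal weights, and suppose $\delta=\|Ma_1\|/M>0$. Note that $\delta\le1/(2M)$.

Let $v_{\min}$ be the least variance occurring in $g$ or $g_0$. Subtract $v=v_{\min}-\delta^{10}$ from every variance, and call the resulting laws $G$ and $G_0$. The density $\Delta$ of $G-G_0$ satisfies $|\Delta|\le\delta^{-5}$ and $g-g_0=\Delta*N(0,v)$. We first show that

$$\int_{I_1}|\Delta|\ge c\delta. \tag{3.8}$$

*Case 1: $v_{01}-v_{\min}\ge\delta^6$.* Some component of $G$ has standard deviation $\delta^5$. The interval of radius $\delta^5$ about its mean has $G$-mass at least $1/(2M)\ge\delta$. Its $G_0$-mass is at most $\delta^2$. This gives (3.8).

*Case 2: $v_{01}-v_{\min}<\delta^6$.* Let $A$ and $A'$ be the intervals about $\mu_{01}$ with radii $\delta^2$ and $3\delta^2$. The first component of $G_0$ has variance at most $2\delta^6$. Every other component has either a different mean or a variance bounded below, and so has bounded density on $A'$. With $\varepsilon=\int_{A'}|\Delta|$, it follows that

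$$|G(A)-a_1|+G(A'\setminus A)\le C(\varepsilon+\delta^2). \tag{3.9}$$

Every normal law $\nu$ satisfies

$$\min\{\nu(A),1-\nu(A)\}\le C\,\nu(A'\setminus A).$$

To see this, rescale so that $A=[-1,1]$.

- If the mean is outside $A$, reflect $A$ in the nearer endpoint.
- If the mean is in $A$ and the variance is at least $1$, the density varies by a factor of at most $e^8$ on $A'$.
- Otherwise, shifting two units outwards gives $\nu(\mathbb R\setminus A')\le e^{-2}\nu(\mathbb R\setminus A)$.

Apply this inequality to each component of $G$. It shows that $G(A)$ is within $C\,G(A'\setminus A)$ of a multiple of $1/M$. By (3.9), $\delta\le C(\varepsilon+\delta^2)$, which again gives (3.8).

Now let $y_1,\dots,y_L$ be the sign changes of $\Delta$, so that $L\le2(M+K)$. Apply Lemma 2 to

$$P(y)=\prod_{l=1}^L\frac{y-e^{hy_l}}{1+e^{hy_l}} .$$

Its coefficients have modulus at most $1$, and $P(e^{h\mu})\Delta(\mu)$ has constant sign.

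Deleting the $\delta^8$-neighbourhoods of the $y_l$ removes at most $C\delta^2$ from the integral (3.8). On the rest of $I_1$, each factor of $P(e^{h\mu})$ has modulus at least $ch\delta^8\ge c\delta^9$, and $\chi\ge c\delta$. Hence

$$d(g,g_0)\ge c\delta^2(c\delta^9)^L\ge\delta^{CM}.$$

#### 3.2.3 Comparison with free weights

Suppose $S$ contains a segment $\{\mu'\}\times[v',v'']$ with $v'<v''$. Put $L=4M+2|Z|$ and $\vartheta=1/v'-1/v''$. With $T_L$ the Chebyshev polynomial, define

$$\Psi(\mu'+y)=e^{-y^2/(2v'')}\,T_L\big(4e^{-\vartheta y^2/(2L)}-3\big).$$

This is a linear combination of normal densities from the segment, and the moduli of its coefficients sum to at most $e^{CL}$. At $L+1$ points with $0\le y\le C\sqrt L$, it takes values of alternating sign and modulus at least $e^{-CL}$.

Rescale $\Psi$ so that the moduli of its coefficients sum to $1/2$. Complete the positive and the negative coefficients to probability measures $\rho_+$ and $\rho_-$ by adding mass uniformly on $Z$.

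Suppose both $g_{\rho_\pm}$ were within $\varepsilon$ in $L^1$ of $M$-component mixtures. All these densities are uniformly Lipschitz, so the errors would be at most $C\sqrt\varepsilon$ uniformly. For $\varepsilon<e^{-C'M}$, we would obtain a combination of $2M+|Z|$ normal densities with at least $L$ sign changes. This contradicts Lemma 5.

Together with Theorem 4 and (2.2), these three arguments prove the following.

**Theorem 6.** *Assume (H1)–(H3), and let $M$ be large.*

1. *If $\delta_M>0$, the greatest number of initial moments of $g_0$ matched by an equally weighted mixture (1.1) lies between $cM$ and $2(M+K)-3$.*
2. *We have $(\|Ma_1\|/M)^{CM}\le E_M\le e^{-cM}$.*
3. *Let $Z,S$ be as in Theorem 4, with $S$ containing a vertical segment. There is a probability measure $\rho$ on $Z\cup S$, with mass at least $1/(2|Z|)$ at each point of $Z$, such that $\|g-g_\rho\|_1\ge e^{-CM}$ for every mixture (1.1), whatever its weights.*

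For the worst-case error over the class in part 3, fixing all weights at $1/M$ thus costs only a constant factor in the number of components.

## 4 Approximation with equal weights in the known-variance setup

Now let all true and fitted variances equal a known $v_0$, and let $w_k=1/M$. Put

$$\nu=\frac1M\sum_k\delta_{\{\mu_k\}},\qquad q(\mu)=\min_j|\mu-\mu_{0j}|^2,$$

where $\delta_{\{\mu\}}$ is a unit point mass. Partition $I$ into cells $C_j$ according to the nearest true mean.

Use Lemma 2 with $L=2K$. The function

$$\psi_0(\mu)=\chi(\mu)\prod_j\big(e^{h\mu}-e^{h\mu_{0j}}\big)^2$$

vanishes at the true means and is at least $cq$ on $I$. Therefore

$$\frac1M\sum_kq(\mu_k)\le C\,d(g,g_0). \tag{4.1}$$

By Hermite interpolation, there are functions $\psi_j(\mu)=\chi(\mu)P_j(e^{h\mu})$, with $\deg P_j<2K$, such that $\psi_j(\mu_{0l})=\mathbf 1\{j=l\}$ and $\psi_j'(\mu_{0l})=0$. They satisfy $|\psi_j-\mathbf 1_{C_j}|\le Cq$ on $I$. Lemma 2 and (4.1) give

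$$|\nu(C_j)-a_j|\le C\,d(g,g_0).$$

Each $\nu(C_j)$ is a multiple of $1/M$, so $\delta_M\le C\,d(g,g_0)$.

Conversely, repeating the $j$-th true component $m_j$ times gives $d^2\le\sum_j(\sqrt{m_j/M}-\sqrt{a_j})^2$. For the best choice of the $m_j$, this is at most $C\delta_M^2$. We have proved the following.

**Theorem 7.** *Assume (H1)–(H3) with all $v_{0j}=v_0$. For every $M$,*

$$c\,\delta_M\le\inf_{\mu_1,\dots,\mu_M\in I}d\Big(\frac1M\sum_kN(\mu_k,v_0),\ g_0\Big)\le C\,\delta_M .$$

## 5 Contraction of the Bayesian posterior

Let $\Pi$ be a prior on the mixtures (1.1), and put $R_n(g)=\prod_{i\le n}\lambda(X_i,g)/\lambda(X_i,g_0)$. We say that a statement holds *a posteriori* if its posterior probability tends to one, in probability under $g_0$.

We use the following form of the standard arguments of Ghosal et al. (2000) and Walker (2004).

**Theorem 8.** *Suppose $\varepsilon_n\to0$, $n\varepsilon_n^2\ge\log^2n$, and, with probability tending to one,*

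$$\int R_n\,d\Pi\ge e^{-Cn\varepsilon_n^2}. \tag{5.1}$$

*Then, for large $L$, we have $d(g,g_0)\le L\varepsilon_n$ a posteriori. Moreover, events of prior probability at most $e^{-Ln\varepsilon_n^2}$ have posterior probability tending to zero.*

**Proof.** By Carathéodory's theorem, each $g_\rho$ shares its first $J$ moments with a mixture of $J+1$ components from $\Omega$. Take $J$ to be a large multiple of $\log n$, apply Lemma 1, and round the parameters to a grid of mesh $n^{-3}$. This covers all mixtures over $\Omega$ by $e^{C\log^2n}$ closed $d$-balls of radius $1/n$.

A ball $B$ meeting $\{d(\cdot,g_0)>L\varepsilon_n\}$ is convex and lies at distance at least $L\varepsilon_n/2$ from $g_0$. The ratio of successive integrals $\int_BR_i\,d\Pi$ is the one-observation likelihood ratio of a predictive mixture belonging to $B$. Conditioning successively gives

$$E\Big(\int_BR_n\,d\Pi\Big)^{1/2}\le(1-L^2\varepsilon_n^2/8)^n .$$

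Summing over the balls and using Markov's inequality with (5.1) proves the first claim. The second follows from $E\int_AR_n\,d\Pi\le\Pi(A)$. ∎

### 5.1 Verification in the unknown-variance setup

We assume the following about the prior.

- **(H4)** Given $M$ and the weights, the $\beta_k$ are iid with a density bounded below by a positive constant on $\Omega$. For all large $m$, $\Pi(M=m,\ \bar w\le C/m)\ge e^{-Cm^2}$.

With a geometric or Poisson prior on $M$, the condition on the weights covers equal weights. It also covers the normalized log-normal weights of Maitra and Bhattacharya (2016), with any variance.

Take $m=\lceil L\log n\rceil$ with $L$ large. For every weight vector with $\bar w\le C/m$, Theorem 4 supplies components with $\|g-g_0\|_1\le n^{-2}/2$. Moving each component by at most $cn^{-2}$ keeps $g$ in the set $B=\{\|g-g_0\|_1\le n^{-2}\}$. By Fubini's theorem,

$$\Pi(B)\ge e^{-Cm^2}(cn^{-4})^m\ge e^{-C\log^2n}.$$

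For $g\in B$, (2.2) gives $E|R_n(g)-1|\le1/n$. Hence $\int R_n\,d\Pi\ge\Pi(B)/2$ with probability at least $1-2/n$. Thus (5.1) holds with $\varepsilon_n=\log n/\sqrt n$.

To bound $M$ from below, suppose that the weights are equal and that

$$\|ma_1\|\ge cm^{-C}\quad\text{for all }m\ge1. \tag{5.2}$$

This holds for almost every $a_1$ and for every irrational algebraic $a_1$. Theorem 6 then gives $E_m\ge e^{-Cm\log m}$ for large $m$. It also gives $E_m>0$ for every $m$, because $E_m\ge E_{lm}$ for all $l\ge1$. So $d(g,g_0)\le L\varepsilon_n$ forces $M\log M\ge c\log n$.

Applying Theorem 8, we obtain the following.

**Theorem 9.** *Under (H1)–(H4), a posteriori*

$$d(g,g_0)\le C\,\frac{\log n}{\sqrt n}.$$

*If $\Pi(M\ge m)\le Ce^{-cm}$, then $M\le C\log^2n$ a posteriori. If the weights are equal and (5.2) holds, then $M\ge c\log n/\log\log n$ a posteriori.*

### 5.2 Verification in the known-variance setup

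Here we replace (H4) by the following.

- **(H5)** All true and fitted variances equal $v_0$, and $w_k=1/M$. Given $M$, the $\mu_k$ are iid with a density bounded above and below by positive constants on $I$. For all $m$, $\Pi(M=m)\ge(m+1)^{-Cm}$.

Define $\varepsilon_n$ by

$$n\varepsilon_n^2=\log^2n+\min_{m\ge1}\big(n\delta_m^2+m\log n\big). \tag{5.3}$$

Since $\delta_m\le1/m$, we have $\varepsilon_n\le C(\log n/n)^{1/3}$. For large $n$, a minimizer $m$ therefore satisfies $m\le n$ and $\delta_m\le\frac12\min_ja_j$.

Take integers $m_j$ attaining $\delta_m$, and assign $m_j$ of the labels to the $j$-th true component. Let $B$ be the event that $M=m$ and each $\mu_k$ is within $1/n$ of its assigned mean. Then $\Pi(B)\ge e^{-Cm\log n}$.

For $g\in B$, two applications of the Cauchy–Schwarz inequality give

$$E\,\frac{\lambda(X_1,g_0)}{\lambda(X_1,g)}\le\int\frac{g_0^2}{g}\le e^{1/(n^2v_0)}\sum_j\frac{a_j^2}{m_j/m}\le e^{1/(n^2v_0)}(1+C\delta_m^2).$$

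Hence $E[1/R_n(g)]\le Ce^{Cn\delta_m^2}$. Jensen's inequality over $B$, followed by Markov's inequality, gives (5.1).

Next we bound $M$. Suppose $d(g,g_0)\le L\varepsilon_n\le n^{-1/4}$. By (4.1), at least half of the fitted means lie within $Cn^{-1/8}$ of a true mean. Given $M$, this has prior probability at most

$$2^M(Cn^{-1/8})^{M/2}\le n^{-M/20}$$

for large $n$. Theorems 7 and 8 now show that, a posteriori,

$$c\,\delta_M\le d(g,g_0)\le C\varepsilon_n,\qquad M\le Cn\varepsilon_n^2/\log n. \tag{5.4}$$

It remains to evaluate these bounds. Put $\xi=1/(K-1)$ and

$$M_n=(n/\log n)^{(K-1)/(3K-1)} .$$

Call $a$ *badly approximable* if $m\delta_m\ge cm^{-\xi}$ for all $m$. For $K=2$, this includes every quadratic irrational $a_1$. By Dirichlet's simultaneous approximation theorem (Schmidt, 1980), for large $n$ there is $m\le M_n$ with $m\delta_m\le CM_n^{-\xi}$.

If $a$ is badly approximable, this $m$ must be at least $cM_n$. Substituting it in (5.3) gives $\varepsilon_n\le CM_n^{-1-\xi}$. Then (5.4) gives

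$$cM_n\le M\le CM_n,\qquad d(g,g_0)\ge cM_n^{-1-\xi},\qquad M\delta_M\le CM_n^{-\xi}.$$

If two values $m<m'$ satisfy the last inequality, subtracting their integer vectors gives $(m'-m)\delta_{m'-m}\le CM_n^{-\xi}$. Hence $m'-m\ge cM_n$, and only boundedly many values of $M$ remain.

Finally, for almost every $a$ and every $\eta>0$, the Borel–Cantelli lemma gives $m\delta_m\ge c_\eta m^{-\xi-\eta}$ for all $m$. The same calculation then determines $M$ and $d$ up to factors $n^{O(\eta)}$. This completes the proof of our last theorem.

**Theorem 10.** *Assume (H1)–(H3) and (H5). Then (5.4) holds a posteriori, and moreover:*

1. *If $a$ is badly approximable, then a posteriori*
$$d(g,g_0)\asymp\Big(\frac{\log n}{n}\Big)^{K/(3K-1)},\qquad M\asymp\Big(\frac n{\log n}\Big)^{(K-1)/(3K-1)},$$
*and $M$ lies in a deterministic set, depending on $n$, of bounded cardinality.*
2. *For almost every $a$, a posteriori $d(g,g_0)=n^{-K/(3K-1)+o(1)}$ and $M=n^{(K-1)/(3K-1)+o(1)}$.*

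## 6 Summary and discussion

When the number of components and their variances are free, a normal mixture of random effects does not need to learn its weights. The means and variances compensate to exponential accuracy, and the law of the paths is estimated at a nearly parametric rate.

Fixing the variance at its true value removes this mechanism. With two subpopulations in the golden ratio and equal fitted weights, the posterior distance worsens from $O(\log n/\sqrt n)$ to the exact order $(\log n/n)^{2/5}$. In both setups the fitted $M$ diverges for almost all true weights, so it should not be read as a count of subpopulations.

Some gaps remain. For a fixed finite mixture satisfying (5.2), our bounds on $\log(1/E_M)$ differ by a factor $\log M$, although the moment count and the worst-case error have exact orders. We do not claim that the logarithmic factors in Theorem 9 are optimal. The constant $c$ in Theorem 4 depends on the geometry and may be very small for well-separated components, so the results give no guarantee at small sample sizes.

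## Supplementary Material

### S-1 A boundary estimate for the ovals

Write $\tau=t_2-t$ and $\tau_1=t_2-t_1$. In the coordinate $y=x-\alpha(t-r)$, the oval (3.3) is $|y|\le R(t)$, where

$$R^2=4\ell^2\big(\sqrt{\tau/\tau_1}-\tau/\tau_1\big).$$

**Lemma S1.** *Fix $t'\in(t_1,t_2)$. Every smooth solution of $f_t+\frac12f_{yy}=0$ that is non-negative on the oval satisfies*

$$\int_{t'}^{t_2}\{f(R(t),t)+f(-R(t),t)\}\,\tau^{-3/4}dt\le C\max_{|y|\le R(t')}f(y,t').$$

**Proof.** We construct a smooth function $\psi\ge0$ on $\{|y|\le R,\ t'\le t<t_2\}$, even in $y$ and vanishing at $y=\pm R$, such that

$$\psi_t-\tfrac12\psi_{yy}\le C\psi,\qquad|\psi_y(R,t)|\ge c\tau^{-3/4}. \tag{S.1}$$

Given such a function, put $F(t)=\int_{-R}^Rf\psi\,dy\ge0$. Integration by parts gives

$$F'\le CF-\tfrac12|\psi_y(R,t)|\,\{f(R,t)+f(-R,t)\}.$$

Multiplying by $e^{-Ct}$ and integrating proves the lemma.

As $\tau\to0$, we have $R^2\asymp\sqrt\tau$ and $(R^2)'\sim-R^2/(2\tau)$. We may therefore choose a smooth real function $k(t)$ on $[t',t_2)$ such that

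$$(R^2)'+1+2kR^2\le0\ \text{ throughout},\qquad k=\frac1{8\tau}\ \text{ near }t_2 .$$

Choose also a smooth $A(t)>0$ equal to $k$ near $t_2$. With $\zeta=R^2-y^2$, set

$$W=\int_0^\zeta e^{-ku}du,\qquad\psi=AW.$$

Then $|\psi_y(R,t)|=2AR\ge c\tau^{-3/4}$, which is the second part of (S.1). Direct differentiation gives

$$W_t-\tfrac12W_{yy}=\{(R^2)'+1+2kR^2-2k\zeta\}e^{-k\zeta}-k'\int_0^\zeta ue^{-ku}du .$$

On any compact subinterval of $[t',t_2)$, this is at most $C\zeta\le CW$. The first part of (S.1) follows there.

Near $t_2$ we have $\psi=1-e^{-k\zeta}$, and

$$\psi_t-\tfrac12\psi_{yy}=\frac{3\zeta-(1+o(1))R^2}{32\tau^2}\,e^{-k\zeta}.$$

For small $\tau$, this is negative when $\zeta\le R^2/4$. When $\zeta>R^2/4$, we have $k\zeta\ge c\tau^{-1/2}$, so the right side is bounded while $\psi\ge1/2$. Thus (S.1) holds throughout. ∎

### S-2 A tangential Bernstein inequality

The proof below works along tangent parabolas, a device also used by Dai and Prymak (2022).

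**Lemma S2.** *Let $D$ be a compact convex planar domain with $C^2$ boundary. Let $f$ be a polynomial of degree at most $J$ with $\int_{D_\varepsilon}|f|\le A\varepsilon$ for $0<\varepsilon\le\varepsilon_0$. Then $\mathrm{TV}_{\partial D}(f)\le CJA$, where $C$ depends only on $D$ and $\varepsilon_0$.*

**Proof.** Cover $\partial D$ by finitely many arcs. In suitable orthonormal coordinates, each arc is a graph $y=q(x)$ over $[x',x'']$, with $D$ locally above it and $0\le q''\le\kappa$ on a slightly larger interval.

For $x\in[x',x'']$ and $\xi\in[\kappa,2\kappa]$, define

$$P_{x,\xi}(u)=f\big(x+u,\ q(x)+uq'(x)+\xi u^2\big).$$

This polynomial has degree at most $2J$, and $P_{x,\xi}'(0)=\frac d{dx}f(x,q(x))$.

For $|u|\le u_0$, with $u_0$ small and fixed, the argument of $f$ lies in $D_{2\kappa u^2}$. For fixed $u\ne0$, the map from $(x,\xi)$ to this argument is injective with Jacobian $u^2$. Hence

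$$\frac1\kappa\int_\kappa^{2\kappa}\!\int_{x'}^{x''}|P_{x,\xi}(u)|\,dx\,d\xi\le2A. \tag{S.2}$$

M. Riesz's interpolation formula (Zygmund, 1959, Chapter X) expresses the derivative at $0$ of a trigonometric polynomial of degree at most $m$ through its values at $(2l-1)\pi/(2m)$, for $1\le l\le2m$. The moduli of the coefficients sum to $m$. Applied to $P_{x,\xi}(u_0\sin\theta)$ with $m=2J$, it gives

$$|P_{x,\xi}'(0)|\le\sum_lc_l|P_{x,\xi}(u_l)|,\qquad c_l\ge0,\quad\sum_lc_l=\frac{2J}{u_0},\quad0<|u_l|\le u_0 .$$

The $c_l$ and $u_l$ do not depend on $(x,\xi)$. Integrating in $x$, averaging in $\xi$ and using (S.2) bounds the variation on each arc by $4JA/u_0$. ∎
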